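# Approximate Representation for Multiple Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

For $t$ polyhedra with a common constraint matrix, averaging the right-hand sides gives a small relaxation of the convex hull of their union. Blair showed that it is exact when the polyhedra have the same shape. For covering systems it is never off by more than a factor $t$. We show that, for each fixed $t\ge2$ and $\epsilon>0$, it is NP-hard to distinguish covering systems of the same shape from those in which the factor exceeds $t-\epsilon$, even for 0–1 matrices. For two polytopes with coefficients of both signs, hardness holds for every constant factor, and for a fixed power of the dimension under the Exponential Time Hypothesis. For packing systems with $m$ rows, a polynomial-time test accepts all systems of the same shape and certifies a factor $O(t\log m)$.

Key words: disjunctive formulation, linear inequalities, hardness of approximation

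Running title: Approximate Representation

---

Fix a rational $m\times n$ matrix $A$ of rank $n$, and write $P(b)=\{x\mid Ax\ge b\}$. Rational vectors $b^{(1)},\dots,b^{(t)}$ are given, with each $P^{(h)}=P(b^{(h)})$ nonempty. We compare

$$Q=\operatorname{conv}\Big(\bigcup_{h=1}^t P^{(h)}\Big),\qquad T=\bigcup\Big\{P\Big(\sum\lambda_hb^{(h)}\Big)\ \Big|\ \lambda\ge0,\ \sum\lambda_h=1\Big\}.$$

Always $Q\subseteq T$. The description of $T$ uses one copy of $A$, while Balas's description of $Q$ [3] uses $t$ copies. Jeroslow [13] gave a sufficient condition for $Q=T$. Blair [5] weakened it to the requirement that the $P^{(h)}$ have the same shape (Theorem 1 below). Further conditions are in [2, 5, 18].

Blair also proved that deciding whether $Q=T$ is NP-hard [5, Theorem 5]. His reduction is from the knapsack problem. It needs large numbers, and its two right-hand sides are nearly equal, so $T$ is always close to $Q$. This leaves room for an easily checked condition which includes all systems of the same shape and guarantees that $T$ is a good approximation of $Q$.

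In this note we ask how much such a condition can guarantee. Our main result (Theorem 5) is that, for covering systems and fixed $t$, it cannot guarantee any constant better than the factor $t$ which every covering system satisfies, unless P = NP. We begin with a simpler construction for two polytopes (Theorem 3). It excludes every constant factor and, under the Exponential Time Hypothesis, a factor $n^\delta$ for some $\delta>0$. A factor $4n$ can be certified by a standard method (Theorem 4). Packing systems behave differently: $T$ can exceed $Q$ by a factor of order $m$ when $t=2$, but a factor $O(t\log m)$ can be certified (Theorem 6).

Containment of polytopes is known to be hard [9], as is approximate convex maximization over a polytope [6]. We take from [4] the idea of expressing a two-prover game as a quadratic program. The hardness of finding a highest vertex of an unbounded polyhedron [10] is also related. These results do not concern polyhedra of the same shape. The work in our reductions is to make the shapes agree exactly, at every vertex, whenever the game has small value.

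**Definitions.** A *basis* is a set $I$ of $n$ linearly independent rows of $A$. Let $x_{I,h}$ solve $(Ax)_i=b_i^{(h)}$ for $i\in I$. The $P^{(h)}$ have the *same shape* if, for each basis $I$, the statement $x_{I,h}\in P^{(h)}$ is true for all $h$ or for none. A row is *tight* at a point if it holds there with equality. To prove that the shapes are the same, it is enough to find, for all $h,j$ and $x\in P^{(h)}$, a point of $P^{(j)}$ with the same tight rows as $x$.

THEOREM 1 [5, THEOREM 2; 18, THEOREM 5]. *If the $P^{(h)}$ have the same shape, then $Q=T$. More precisely, $P(\sum\mu_hb^{(h)})=\sum\mu_hP^{(h)}$ for every nonzero $\mu\ge0$.*

PROOF: The left side contains the right side, and both are polyhedra with recession cone $P(0)$. If $cx$ is bounded below on them, choose a basis $I$ with $x_{I,1}\in P^{(1)}$ such that $c$ is a nonnegative combination of the rows in $I$. Then $\sum\mu_hx_{I,h}$ belongs to the right side and minimizes $cx$ over the left side. Q. E. D.

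**Definitions.** A *game* consists of a bipartite graph $(U,V,E)$, label sets $\Sigma$ and $\Gamma$, and a map $\pi_e:\Sigma\to\Gamma$ for each edge $e$. Labels $a_u\in\Sigma$ and $g_v\in\Gamma$ *satisfy* $e=uv$ if $\pi_e(a_u)=g_v$. The *value*, written val, is the largest fraction of the edges that one labeling satisfies. We use the following known results.

THEOREM 2. *Given a 3SAT formula of size $N$ and an integer $\kappa\ge2$, one can construct a game with $\mathrm{val}=1$ if the formula is satisfiable and $\mathrm{val}<1/\kappa$ if it is not, in either of two ways.*

*(a) [1, 17] The time is $N^{O(\log\kappa)}$, the graph is simple, all vertices of $U$ have the same degree, and $|U|,|\Gamma|\ge2$.*

*(b) [15] The time is polynomial in $N$ and $2^{\kappa^C}$, with $|U|+|V|\le(N\kappa)^C$, $|\Gamma|\le\kappa^C$ and $|\Sigma|\le2^{\kappa^C}$. Here $C$ is an absolute constant.*

For $\xi\in R^{V\times\Gamma}$, $u\in U$ and $a\in\Sigma$, put

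$$H_{ua}(\xi)=\sum_{e=uv\in E}\xi_{v,\pi_e(a)}.$$

If $\beta>0$, $\xi\ge0$ and $\sum_g\xi_{vg}\le\beta$ for every $v$, then

$$\sum_u\max_aH_{ua}(\xi)\le\beta\,|E|\,\mathrm{val}.\tag{1}$$

To see this, increase $\xi$ until all the sums equal $\beta$. Give each $u$ a maximizing label, and give $v$ the label $g$ with probability $\xi_{vg}/\beta$. The expected number of satisfied edges is the left side of (1) divided by $\beta$.

When the $P^{(h)}$ are bounded, we measure the error of $T$ by widths, as in [7]. Let $\omega\ge1$ be the least number, possibly infinite, such that

$$\max_Tcx-\min_Tcx\ \le\ \omega\,\big(\max_Qcx-\min_Qcx\big)\quad\text{for all }c.$$

Call two right-hand sides *$\kappa$-close* if both are nonpositive and each entry of either is at most $\kappa$ times the corresponding entry of the other in absolute value. For $t=2$ this gives $\omega\le(\kappa+1)/2$. Indeed, if $\lambda_h\ge1/2$ then $\lambda_1b^{(1)}+\lambda_2b^{(2)}\ge\frac{\kappa+1}2b^{(h)}$, so $T\subseteq\frac{\kappa+1}2Q$.

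THEOREM 3. *Consider two bounded polyhedra $P^{(1)},P^{(2)}$, and the problem of distinguishing systems of the same shape from systems with $\omega\ge\alpha$.*

*(a) For each fixed integer $\kappa\ge2$ and $\alpha=(\kappa+1)/2$, the problem is NP-hard, even if $A$ has entries $0,\pm1$ and the right-hand sides are $\kappa$-close.*

*(b) For fixed $0<\delta<1$ and $\alpha=2^{(\log m)^{1-\delta}}$, it has no polynomial-time algorithm unless NP has quasi-polynomial-time algorithms.*

*(c) There is $\delta>0$ such that, for $\alpha=n^\delta$, it has no polynomial-time algorithm unless 3SAT formulas of size $N$ can be decided in time $2^{O(\sqrt N)}$.*

The last possibility is excluded by the Exponential Time Hypothesis [12].

PROOF: Take a game from Theorem 2. The variables are $\xi\in R^{V\times\Gamma}$ and $w\in R^U$. For $\beta,\theta>0$, let $R(\beta,\theta)$ be the polytope

$$\xi\ge0,\qquad\sum_g\xi_{vg}\le\beta\ \ (v\in V),\qquad w_u\ge H_{ua}(\xi)\ \ (u\in U,\ a\in\Sigma),\qquad\sum_uw_u\le\theta|E|.$$

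Put $P^{(1)}=R(\kappa,1)$ and $P^{(2)}=R(1,\kappa)$. The right-hand sides are $\kappa$-close. If the graph is simple, the matrix has entries $0,\pm1$.

Suppose $\mathrm{val}<1/\kappa$. Let $(\beta,\theta)$ and $(\beta',\theta')$ be the two parameter pairs in either order, and let $(\xi,w)\in R(\beta,\theta)$. Define

$$f_u=\max_aH_{ua}(\xi),\qquad e_u=w_u-f_u,\qquad e_0=\theta|E|-\sum_uw_u.$$

The numbers $e_0,e_u$ are nonnegative. Their sum is $\theta|E|-\sum f_u$, which is positive by (1). Put $\xi'=(\beta'/\beta)\xi$ and $f_u'=(\beta'/\beta)f_u$. By (1), $\theta'|E|-\sum f'_u$ is also positive. Multiply $e_0$ and all the $e_u$ by the positive factor which makes this their sum, and put $w_u'=f_u'+e_u'$.

The slack of the row $w_u\ge H_{ua}(\xi)$ is $e_u+(f_u-H_{ua}(\xi))$. Each of these two nonnegative terms has been multiplied by a positive factor, as has the slack of every other row. Thus $(\xi',w')\in R(\beta',\theta')$ has the same tight rows as $(\xi,w)$, and the shapes are the same.

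Suppose instead that labels $a_u,g_v$ satisfy every edge. Let

$$cx=\frac1{|E|}\sum_uH_{u,a_u}(\xi).$$

On $R(\beta,\theta)$ we have $0\le cx\le\mu=\min(\beta,\theta)$. The origin attains the lower bound. The upper bound is attained by $\xi_{v,g_v}=\mu$, all other $\xi_{vg}=0$, and $w_u=\mu\deg(u)$. So $cx$ ranges over $[0,1]$ on $Q$. Since $T$ contains $R(\frac{\kappa+1}2,\frac{\kappa+1}2)$, we get $\omega\ge(\kappa+1)/2$.

Part (a) now follows from Theorem 2(a). For (b), use the same theorem with $\log\kappa$ of order $(\log N)^s$, where $s>1/\delta$. Then $\log m=O((\log N)^{s+1})$, so $(\log m)^{1-\delta}=o(\log\kappa)$. For (c), use Theorem 2(b) with $\kappa=\lceil N^{1/(2C)}\rceil$. The system is built in time $2^{O(\sqrt N)}$, and $n=|U|+|V||\Gamma|$ is polynomial in $N$. Hence $(\kappa+1)/2\ge n^\delta$ for some fixed $\delta>0$ and all large $N$. Q. E. D.

The factor in (a) is the largest that $\kappa$-close right-hand sides allow. In (c) only the exponent can be improved, as Lenstra's simplex-enlarging procedure [14] shows.

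THEOREM 4. *For bounded $P^{(h)}$ and any $t$, there is a polynomial-time test which accepts whenever $Q=T$, and accepts only if $\omega\le4n$.*

PROOF: $T$ is the projection of an explicit polytope in the variables $(x,\lambda)$. By linear programming, find projections $z_0,\dots,z_r$ of its vertices which form an affine basis for $T$. Write $x=z_0+\sum_{i=1}^r\mu_i(x)(z_i-z_0)$ for $x\in T$.

While some $|\mu_i|$ exceeds 2 on $T$, replace $z_i$ by the projection of a vertex maximizing $|\mu_i|$. Each replacement at least doubles the volume of the simplex. The vertices have polynomial bit size, so there are polynomially many replacements.

Accept if all the final $z_i$ belong to $Q$, which can be checked using [3]. In that case, for $x\in T$, the number $|cx-cz_0|$ is at most $2r$ times the width of $Q$ in the direction $c$. Q. E. D.

**Definitions.** A system is a *covering system* if $A\ge0$, the rows of the identity matrix are among the rows of $A$, and all $b^{(h)}\ge0$. For such a system let $\rho\ge1$ be the least number with

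$$\min_Qcx\le\rho\min_Tcx\quad\text{for all }c\ge0.$$

Always $\rho\le t$. Indeed, if $Ax\ge\sum\lambda_hb^{(h)}$, then $tx\in P^{(h)}$ for any $h$ with $\lambda_h\ge1/t$.

**Example 1.** Take nonnegative variables $\sigma,y_1,\dots,y_s$, and let the $h$-th right-hand side demand only $\sigma+y_h\ge1$. The objective $\sigma+\sum y_h$ has minimum 1 over $Q$ and $1/s$ over $T$. So $\rho=t$ is possible.

This error is easy to conceal if further right-hand sides are allowed. Given a 3SAT formula with $r$ clauses, add a variable $\xi_\ell\ge0$ for each literal, and let every right-hand side demand $\xi_\ell+\xi_{\neg\ell}\ge1$. For each clause, add a right-hand side whose only other demand is $\xi_\ell\ge1$ for the literals of that clause.

If the formula is unsatisfiable, each extreme point of $\{\xi\ge0\mid\xi_\ell+\xi_{\neg\ell}\ge1\text{ for all }\ell\}$ meets the demand of some clause, and $Q=T$. If it is satisfiable, adding the $\xi_\ell$ of the true literals to the objective shows that $\rho\ge s=t-r$.

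In Example 1 the shapes are different and $t$ is large, so it says nothing about extensions of Theorem 1. For that purpose we need a system with $t$ parameters whose shape is constant when the game has small value. When the game has value 1, some objective should have an optimum close to the largest of the parameters, rather than their sum. We use a tree with one level for each parameter.

THEOREM 5. *Fix $t\ge2$ and $\epsilon>0$. For covering systems with $t$ right-hand sides, it is NP-hard to distinguish between*

*(i) the $P^{(h)}$ have the same shape, and*

*(ii) $\rho>t-\epsilon$.*

*This holds even if $A$ is a 0–1 matrix, the $b^{(h)}$ have polynomially bounded integer entries, and every row is tight at some point of every $P^{(h)}$.*

The last restriction says that no single entry of a right-hand side can be strengthened without changing its polyhedron.

PROOF: Choose an integer $\kappa\ge2$ such that $\eta=1/\kappa$ satisfies

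$$\frac t{(1+(t-1)\eta)^2}>t-\epsilon.$$

Take a game from Theorem 2(a). Let $p=|U|$ and let $d$ be the common degree in $U$, so $|E|=pd$. Define

$$M_{ua}(\xi)=\sum_{e=uv\in E}\ \sum_{g\ne\pi_e(a)}\xi_{vg},\qquad F_u(\xi,\beta)=\max\Big\{0,\ \max_a\big(d\beta-M_{ua}(\xi)\big)\Big\}.$$

If $\beta>0$, $\xi\ge0$ and $\sum_g\xi_{vg}\ge\beta$ for every $v$, then

$$\sum_uF_u(\xi,\beta)\le\beta\,pd\,\mathrm{val}.\tag{2}$$

Indeed, decreasing $\xi$ until all the sums equal $\beta$ can only increase $F_u$. After that, $d\beta-M_{ua}=H_{ua}\ge0$, and (1) applies.

*The system.* Form a complete $p$-ary tree with levels $0,\dots,t-1$ and root $o$. The children of each internal node are indexed by $U$. Write $u(s)$ for the index of a node $s\ne o$, and $j(s)$ for its level.

There is one variable $w_\ell$ for each leaf $\ell$, and one vector of variables $\xi^j\in R^{V\times\Gamma}$ for each $1\le j\le t-1$. Let $W_s$ denote the sum of the $w_\ell$ over the leaves of the subtree rooted at $s$. Given positive parameters $\beta=(\beta_0,\dots,\beta_{t-1})$, put

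$$\theta_{t-1}=0,\qquad\theta_j=p\,(\theta_{j+1}+\eta d\beta_{j+1})\quad(0\le j<t-1).$$

Let $R(\beta)$ be defined by

$$\xi^j\ge0,\qquad\sum_g\xi^j_{vg}\ge\beta_j\qquad(1\le j\le t-1,\ v\in V),\tag{3}$$

$$W_s\ge\theta_j,\qquad W_s+M_{u(s),a}(\xi^j)\ge\theta_j+d\beta_j\qquad(s\ne o,\ j=j(s),\ a\in\Sigma),\tag{4}$$

$$W_o\ge\theta_0+d\beta_0.\tag{5}$$

At the leaves, (4) includes $w\ge0$. The graph is simple, so this is a covering system with a 0–1 matrix. Its size is polynomial for fixed $t$, and its right-hand side is linear in $\beta$. With $\gamma_j=p^jd\beta_j$, the recursion gives

$$p^j(\theta_j+d\beta_j)=\gamma_j+\eta\sum_{i>j}\gamma_i.\tag{6}$$

For $1\le h\le t$, let $P^{(h)}=R(\beta^{(h)})$, where

$$\beta_j^{(h)}=\begin{cases}\kappa^2p^{t-1-j}&\text{if }j=h-1,\\ \kappa\,p^{t-1-j}&\text{otherwise.}\end{cases}$$

All right-hand sides are polynomially bounded integers. Put $D=\kappa^2dp^{t-1}$. For the $h$-th right-hand side, $\gamma_{h-1}=D$ and all other $\gamma_j$ equal $\eta D$.

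*Every row can be tight.* For a row in (3), choose the $\xi^j$ so that (3) holds with that row tight, and make $w$ large.

Now take a row in (4) or (5), belonging to a node $s$ at level $j$. Spread its right-hand side evenly over the leaves under $s$, and make the other leaf variables large. Make all entries of the $\xi^i$ large, with one exception. If the row contains $M_{u(s),a}$, let $\xi^j$ be $\beta_j$ times the indicator of a labeling which gives each neighbor $v$ of $u(s)$ the label $\pi_{u(s)v}(a)$.

The chosen row is then tight, and the other rows at $s$ hold. The rows at proper descendants of $s$ hold because $\theta_i\ge p\theta_{i+1}$ and their $M$ terms are large. Every remaining node has a large leaf variable under it.

*Small value implies (i).* Suppose $\mathrm{val}<\eta$. Let $\beta,\beta'$ be any two positive parameter vectors, and let $x\in R(\beta)$. For $s\ne o$ at level $j$, define

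$$f_s=F_{u(s)}(\xi^j,\beta_j),\qquad e_s=W_s-\theta_j-f_s.$$

Also let $e_o=W_o-\theta_0-d\beta_0$. Rows (4) and (5) say exactly that all $e_s\ge0$. For an internal node $s$ at level $j$, summing over its children $r$ and using (2) gives

$$\Delta_s:=W_s-p\theta_{j+1}-\sum_rf_r\ \ge\ pd\beta_{j+1}(\eta-\mathrm{val})>0.\tag{7}$$

Note that $\Delta_s=\sum_re_r$, and that (7) uses only (3) and $W_s\ge\theta_j$.

We construct $x'\in R(\beta')$. Multiply each $\xi^j$ by $\beta_j'/\beta_j$. Then (3) holds for $\beta'$ with the same tight rows, and $f_s'=(\beta'_j/\beta_j)f_s$ at level $j$.

Define the numbers $W_s'$ from the root down, starting with $W_o'=\theta_0'+d\beta_0'+e_o$. Suppose $W_s'\ge\theta_j'$ has been defined at an internal node of level $j$. By the calculation in (7), $\Delta_s'=W_s'-p\theta'_{j+1}-\sum_rf'_r$ is positive. For each child $r$, put

$$e_r'=\frac{\Delta_s'}{\Delta_s}\,e_r,\qquad W_r'=\theta'_{j+1}+f_r'+e_r'.$$

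Then $W'_r\ge\theta'_{j+1}$ and $\sum_rW_r'=W_s'$. Taking $w'_\ell=W'_\ell$ at the leaves therefore makes the $W'_s$ the subtree sums of $w'$.

The slack of (5) is unchanged. The slack of a row in (4) is either

$$e_s+f_s\qquad\text{or}\qquad e_s+\big(f_s-d\beta_j+M_{u(s),a}(\xi^j)\big).$$

In both cases it is a sum of two nonnegative terms, each of which has been multiplied by a positive factor. Thus $x'\in R(\beta')$ has the same tight rows as $x$. This proves (i).

*Value 1 implies (ii).* Suppose labels $a_u,g_v$ satisfy every edge. Take the nonnegative objective

$$cx=W_o+\sum_{s\ne o}M_{u(s),\,a_{u(s)}}\big(\xi^{j(s)}\big).$$

For $j\ge1$, add the rows (4) with $a=a_{u(s)}$ over the $p^j$ nodes of level $j$. Their $W_s$ sum to $W_o$, so $cx\ge\gamma_j$ on $R(\beta)$. For $j=0$ the same bound follows from (5). Every $P^{(h)}$ has some $\gamma_j=D$, hence $\min_Qcx\ge D$.

Now let $\beta$ be the average of the $\beta^{(h)}$, so that $R(\beta)\subseteq T$. All its $\gamma_j$ equal $\bar\gamma=D(1+(t-1)\eta)/t$. Let each $\xi^j$ be $\beta_j$ times the indicator of the labeling $g_v$. Spread the amount

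$$\Omega=\bar\gamma\,(1+(t-1)\eta)$$

evenly over all the leaves. At level $j$ we have $W_s=\Omega/p^j\ge\theta_j+d\beta_j$ by (6), so the point is feasible. Every $M$ term in $cx$ vanishes, so $cx=\Omega$. Therefore

$$\rho\ge\frac D\Omega=\frac t{(1+(t-1)\eta)^2}>t-\epsilon.$$

Q. E. D.

Consider any property of covering systems with $t$ right-hand sides which holds when the shapes are the same and which implies $\rho\le t-\epsilon$. The property $Q=T$ is one, for $\epsilon\le t-1$. By Theorem 5, no such property can be tested in polynomial time unless P = NP. Unsatisfiable formulas are the ones mapped to (i), so no such property even has short certificates unless NP = coNP.

**Definitions.** A *packing system* has the form

$$P^{(h)}=\{x\ge0\mid Bx\le r^{(h)}\},$$

where $B\ge0$ has no zero column and $r^{(h)}>0$. Here $A$ consists of the identity matrix and $-B$, so $B$ has fewer than $m$ rows.

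**Example 2.** For $x,y\in R^k$, take $x,y\ge0$ and the rows

$$\sum_ix_i+ky_j\le r_1,\qquad\sum_iy_i+kx_j\le r_2\qquad(1\le j\le k),$$

with $(r_1,r_2)$ equal to $(1,k)$ or $(k,1)$. Every row is tight somewhere on each polytope. Averaging the rows with right-hand side 1 gives $\sum x_i+\sum y_i\le1$ on $Q$. However, $T$ contains the point with all coordinates $(k+1)/(4k)$, where this sum is $(k+1)/2$.

So two packing polytopes can have an error of order $m$. Unlike the errors in Theorem 3(b), an error this large can always be told apart from equality of shapes. The proof uses randomized rounding [16] at the scale of the coordinate maxima, a device also used for bilinear programs in [8]. The test itself is deterministic.

THEOREM 6. *Let $k=\lceil\log_2m\rceil+2$. There is a polynomial-time test for packing systems which accepts whenever the $P^{(h)}$ have the same shape, and accepts only if $T\subseteq16kt\,Q$.*

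PROOF: Let $u_i^{(h)}=\max\{x_i\mid x\in P^{(h)}\}>0$. Partition the coordinates into $J_1,\dots,J_t$, placing $i$ in a set $J_h$ for which $u_i^{(h)}$ is largest. Write $x^{J}$ for $x$ with its coordinates outside $J$ set to zero. The test accepts if

$$x^{J_h}\in16k\,P^{(h)}\quad\text{for all }x\in T\text{ and all }h.\tag{8}$$

This takes one linear program for each $h$ and each row of $B$. If (8) holds, then $x=\sum_hx^{J_h}\in16kt\,Q$ for every $x\in T$.

Suppose the shapes are the same. Then $T=Q$, so it suffices to prove (8) for $x\in P^{(j)}$. Since $P^{(j)}$ is closed under decreasing coordinates toward zero, we may assume $x=x^{J_h}$.

Write $u_i=u_i^{(h)}$. Every $z\in P^{(j)}$ has $z_i\le u_i$ for $i\in J_h$. Let $X$ have independent coordinates, with $X_i=u_i/k$ with probability $x_i/(4u_i)$ and $X_i=0$ otherwise. Thus $\mathbf EX=x/(4k)$. Call $X$ *good* if

$$BX\le r^{(h)}+\frac1{2k}r^{(j)}.$$

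For a row $\ell$ of $B$, the variable $Y=k(BX)_\ell/r_\ell^{(h)}$ is a sum of independent terms in $[0,1]$. Its mean $\mu$ is at most $r_\ell^{(j)}/(4r_\ell^{(h)})$. So this row can prevent $X$ from being good only if $Y>k+2\mu$.

Fix $i$ with $x_i>0$ and condition on $X_i>0$. The $i$-th term of $Y$ is at most 1. The sum $Y'$ of the other terms satisfies $\mathbf Ee^{Y'}\le e^{(e-1)\mu}\le e^{2\mu}$. By Markov's inequality and a union bound over the rows,

$$\Pr(X\text{ is not good}\mid X_i>0)\le me^{1-k}\le\tfrac12.\tag{9}$$

If $X$ is good, Theorem 1 gives $X=y+z/(2k)$ with $y\in P^{(h)}$ and $z\in P^{(j)}$. Whenever $X_i>0$ we have $z_i/(2k)\le u_i/(2k)=X_i/2$. Hence $y\ge X/2$, and $X/2\in P^{(h)}$.

Let $X'=X$ when $X$ is good and $X'=0$ otherwise. By convexity, $\frac12\mathbf EX'\in P^{(h)}$. By (9), $\mathbf EX'\ge\frac12\mathbf EX=x/(8k)$. Therefore $x/(16k)\in P^{(h)}$, which is (8). Q. E. D.

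We do not know whether the logarithm in Theorem 6 is needed, or whether Theorem 5 remains true when (i) is replaced by Jeroslow's more restrictive condition. For the best factors in containment tests when convex bodies are given only by oracles, see [11].
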